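\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{How Much Privacy Can Stochastic Gradient Langevin Dynamics Lose Before It Converges?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Heller and Fetaya showed that Stochastic Gradient Langevin Dynamics (SGLD) can violate differential privacy before it converges, even if the posterior is private. We determine how large this violation can be. Consider smooth Bayesian models with a Gaussian prior whose posterior on $n$ records is $(\epsilon,0)$ differentially private, and run SGLD from the prior with small steps. For $\epsilon\le1$, $n\gtrsim1/\epsilon$ and $\delta\lesssim\epsilon^2$, the worst-case privacy loss of an iterate is
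\[
\Theta\Big(\min\Big\{n\epsilon,\ n\epsilon^3+\sqrt{n\epsilon^3\ln(1/\delta)}\Big\}\Big).
\]
The upper bound holds at every step and in every dimension, without convexity. A single neuron with one weight attains it. For that neuron, a threshold on one iterate distinguishes two neighboring datasets with error probability $e^{-\Omega(n\epsilon^3)}$.
\end{abstract}

\section{Introduction}
A trained model can reveal its training data, and Differential Privacy (DP) \cite{DR} is the standard way to limit this risk. Bayesian learning has a natural link to DP: when the log-likelihood is bounded, one sample from the posterior is private with no added noise \cite{WFS}. Exact samples are seldom available, so in practice one releases an iterate of a sampler such as Stochastic Gradient Langevin Dynamics (SGLD) \cite{WT}.

Early iterates of SGLD are private by composition, and late iterates are private because they are close to the posterior. Heller and Fetaya \cite{HF} studied the steps in between, which they call the interim region. Their main theorem states that for all $\epsilon,\epsilon'>0$ and $0<\delta<1/2$, there is a problem whose posterior is $(\epsilon,\delta)$-DP while some SGLD iterate is not $(\epsilon',\delta)$-DP. The proof uses linear regression with very large labels on a restricted domain, and it treats the cyclic variant of SGLD with one particular step size.

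Their result leaves two questions. Does the failure persist when the posterior satisfies pure DP on all datasets, as in \cite{WFS}? If it does, how much of the posterior's privacy do the iterates retain? We answer both.

\textbf{Our Contributions:}
\begin{itemize}
\item We give a model whose posterior is $(\epsilon,0)$-DP, yet for which SGLD is not $(cn\epsilon^3,\,1-e^{-cn\epsilon^3})$-DP when $n\epsilon^3$ is large. This strengthens the theorem of \cite{HF} to $\delta=0$ for the posterior and to every $\delta<1$ for SGLD. It holds for standard SGLD with any batch size and any schedule of polynomially small steps, over a whole window of iterations.
\item We prove a privacy guarantee for the entire interim region. With small enough steps, every iterate has privacy loss $O(n\epsilon^3+\sqrt{n\epsilon^3\ln(1/\delta)})$ when $n\ge1/\epsilon$. To our knowledge, the best bound that earlier arguments give in this generality is $O(n\epsilon)$.
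\item We show that the smaller of these two upper bounds is optimal up to a universal constant, simultaneously in $n$, $\epsilon$ and $\delta$.
\end{itemize}

\section{Related Work}
The closest work is \cite{HF}. Its proof finds two neighboring datasets such that one chain lags behind the other on the way to the posterior. We keep this idea and produce the lag by a different mechanism. The loss in their example is $\Omega(n\epsilon)$. This does not conflict with our upper bound, because their posterior satisfies only approximate DP. Reference \cite{Ann} constructs a non-convex loss for which the last iterate of DP-SGD leaks as much as the full trajectory, but it does not require a private target distribution.

Several works bound the privacy loss of the last iterate uniformly in time. References \cite{CYS,AT,BSA} assume convexity or strong convexity, and \cite{BJRD} treats a non-convex setting. These bounds are expressed through the sensitivity of the gradients, which the privacy of the posterior does not control.

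Two recent works avoid gradient bounds. Reference \cite{HWVSS} bounds the max-divergence of a Markov process from its initialization by the range of the potential, and derives generalization bounds. In our setting, that argument gives the $O(n\epsilon)$ bound mentioned above. Reference \cite{MM} proves a related pure DP bound for birth--death Langevin dynamics, which in our parameters is of order $\epsilon+e^{-t}n\epsilon$ at time $t$.

Our proofs borrow two ideas from statistical physics. The lower bound uses the classical fact that a rapidly oscillating potential slows a diffusion by an explicit factor \cite{LJ,Zw}, and the corrector method of homogenization \cite{PS}. The upper bound is related to thermodynamic uncertainty relations, which use dissipation to bound the response of a process to a change of its speed or mobility \cite{LGU,PAE,CKPL}. Lemma \ref{lem:time} is an inequality of this type, proved by standard semigroup interpolation \cite{BGL}. The additional step needed for privacy is Proposition \ref{prop:stab}, which handles a change of the potential itself, measured only in the supremum norm.

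\section{Background}
\subsection{Differential Privacy}
Two datasets of $n$ records are neighbors if they differ in one record.

\begin{definition}
A randomized algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr(\mathcal A(D)\in S)\le e^\epsilon\Pr(\mathcal A(\hat D)\in S)+\delta$ for all neighbors $D,\hat D$ and all measurable sets $S$. The case $\delta=0$ is called pure DP.
\end{definition}

Iterating the definition gives group privacy: if $D$ and $\hat D$ differ in at most $m$ records, then
\begin{equation}\label{eq:group}
\Pr(\mathcal A(D)\in S)\le e^{m\epsilon}\big(\Pr(\mathcal A(\hat D)\in S)+m\delta\big).
\end{equation}

\subsection{Stochastic Gradient Langevin Dynamics}
A model consists of the prior $\nu=\mathcal N(0,I_d)$ and probability densities $p(\cdot|x,\theta)$ on a label space $\mathcal Y$, for $x\in\mathcal X$ and $\theta\in\R^d$. A record is any pair $z=(x,y)\in\mathcal X\times\mathcal Y$. We write $\ell_z(\theta)=\ln p(y|x,\theta)$ and $\psi_D=\sum_{i=1}^n\ell_{z_i}$, so the posterior is $\pi_D\propto e^{\psi_D}\nu$. The model is \emph{regular} if the gradients $\nabla\ell_z$ are bounded and Lipschitz, uniformly in $z$.

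SGLD with batch size $b$ and a fixed schedule of step sizes $\eta_j>0$ draws $\theta_0\sim\nu$ and sets
\begin{equation}\label{eq:sgld}
\theta_{j+1}=\theta_j+\frac{\eta_j}{2}\Big(-\theta_j+\frac nb\sum_{i\in I_j}\nabla\ell_{z_i}(\theta_j)\Big)+\sqrt{\eta_j}\,\xi_j,\qquad\xi_j\sim\mathcal N(0,I_d).
\end{equation}
The batches $I_j$ are independent, and each is drawn uniformly, with or without replacement. Cyclic SGLD, the variant analyzed in \cite{HF}, takes $b=1$ and a constant step, shuffles the records once, and then cycles through them.

The iterate $\theta_T$ corresponds to time $t_T=\frac12\sum_{j<T}\eta_j$ of the Langevin diffusion
\begin{equation}\label{eq:ld}
dX_t=\big(-X_t+\nabla\psi(X_t)\big)dt+\sqrt2\,dW_t,\qquad X_0\sim\nu,
\end{equation}
with $\psi=\psi_D$. Its generator is $\cL=\Delta+(\nabla\psi-\theta)\cdot\nabla$. Its semigroup $P_t$ is symmetric with respect to $\pi\propto e^\psi\nu$, and $\int f\cL g\,d\pi=-\int\nabla f\cdot\nabla g\,d\pi$. By symmetry, when $\psi$ is bounded, the law $Q$ of $X_t$ satisfies
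\begin{equation}\label{eq:density}
\frac{dQ}{d\nu}=e^{\psi}\,P_t\big(e^{-\psi}\big).
\end{equation}

We write $\osc f=\sup f-\inf f$. The letters $c$ and $C$ denote positive universal constants. In proofs they may change from line to line unless they carry a subscript.

\section{Theoretical Results}
The worst-case privacy loss is described by
\[
R(n,\epsilon,\delta)=\min\Big\{n\epsilon,\ n\epsilon^3+\sqrt{n\epsilon^3\ln(1/\delta)}\Big\}.
\]
Our first theorem shows that SGLD can lose this much.

\begin{theorem}\label{thm:lower}
There are universal constants $c,C>0$ with the following property. For all $0<\epsilon\le1$ and $n\ge C/\epsilon$, there is a regular model with $d=1$ and binary labels for which one posterior sample is $(\epsilon,0)$-DP, and for which the following hold for every batch size and every $T$ with $t_T\in[2^{-9},2^{-8}]$.
\begin{enumerate}
\item[(a)] If $n\ge C/\epsilon^3$ and all step sizes are at most $n^{-9}$, then $\theta_T$ is not $(cn\epsilon^3,\,1-e^{-cn\epsilon^3})$-DP. The same is true for cyclic SGLD.
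\item[(b)] For every $0<\delta\le c\epsilon^2$ there is $\eta_*>0$ such that, if all step sizes are at most $\eta_*$, then $\theta_T$ is not $(cR(n,\epsilon,\delta),\delta)$-DP. If $\delta\ge e^{-n\epsilon}$, one can take $\eta_*=n^{-9}$.
\end{enumerate}
\end{theorem}

Taking $n$ large in part (a) rules out $(\epsilon',\delta')$-DP for any given $\epsilon'<\infty$ and $\delta'<1$. In particular, it implies the main theorem of \cite{HF}. Our second theorem shows that no regular model is worse by more than a constant factor.

\begin{theorem}\label{thm:upper}
Consider a regular model, in any dimension, for which one posterior sample on $n$ records is $(\epsilon,0)$-DP. Let $0<\delta<1$ and
\[
\sigma=3\epsilon\sqrt{1+2n\epsilon},\qquad
\bar\epsilon=\min\Big\{2(n+1)\epsilon,\ \sigma^2+2\sigma\sqrt{\ln(4/\delta)}\Big\}.
\]
Then $X_t$ is $(\bar\epsilon,\delta/2)$-DP for every $t\ge0$. Moreover, there is $\eta_*>0$ such that, for every batch size, every schedule with step sizes at most $\eta_*$, and every $T$, the iterate $\theta_T$ is $(\bar\epsilon,\delta)$-DP.
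\end{theorem}

For $n\ge1/\epsilon$ and $\delta\le1/2$ we have $\bar\epsilon\le CR(n,\epsilon,\delta)$, so the two theorems match. As an example, suppose each iterate must be $(1,n^{-2})$-DP. In the worst case over models, it is necessary and sufficient that $\epsilon=O((n\ln n)^{-1/3})$. The $O(n\epsilon)$ bound would require $\epsilon=O(1/n)$.

Theorem \ref{thm:upper} concerns the release of one iterate. Its threshold $\eta_*$ does not depend on $T$, but it depends on the model, $n$, $\epsilon$ and $\delta$, and it can be very small. Some restriction on the steps is unavoidable: a bounded log-likelihood can have an arbitrarily large gradient, and then one step of a given size can expose a record.

The model behind Theorem \ref{thm:lower} is a neuron with a sine activation and a logistic output. With $B=\epsilon/2$, it is
\begin{equation}\label{eq:model}
\theta\sim\mathcal N(0,1),\qquad p(y|x,\theta)=\frac{1}{1+e^{-yB\sin(x\theta)}},\qquad x\in[0,n^2],\quad y\in\{-1,1\}.
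\end{equation}
Unlike the example of \cite{HF}, it is not log-concave. Rescaling $\theta$ widens the prior, rescales the steps, and makes the gradients as small as we wish. With a wide enough prior, the lower bound therefore also applies to SGLD with gradients clipped at any fixed threshold.

The rate $n\epsilon^3$ arises as follows. Records with small $x$ pull the chain over a distance of order $\sqrt{n\epsilon}$, while its fluctuations stay of order one. Records with large $x$ add fine ripples to the log-posterior, which slow the chain down. One more such record changes the speed by a fraction of order $\epsilon$. The resulting lag is of order $\epsilon\sqrt{n\epsilon}$, and the privacy loss is its square.

The next three subsections state the steps of the argument. All remaining proofs are in the appendices.

\subsection{Posterior Sampling Privacy}
Bounded log-likelihoods give private posteriors \cite{WFS}. We also need the converse, which holds because likelihoods are normalized.

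\begin{lemma}\label{lem:post}
Consider a regular model. If $\osc\ell_z\le B$ for all $z$, then one posterior sample is $(2B,0)$-DP. Conversely, if one posterior sample is $(\epsilon,0)$-DP, then $\osc(\ell_z-\ell_{z'})\le2\epsilon$ and $\osc\ell_z\le2\epsilon$ for all $z,z'$.
\end{lemma}

The model \eqref{eq:model} is regular and has $\osc\ell_z\le\ln\frac{1+e^B}{1+e^{-B}}=B$. Its posterior is therefore $(\epsilon,0)$-DP.

\subsection{Stochastic Gradient Langevin Dynamics Privacy: Lower Bound}
In this subsection $B\le1/2$, and $nB$ exceeds a large universal constant. Define
\[
\phi(s)=\ln\frac{2}{1+e^{-B\sin s}},\qquad N=\lfloor n/2\rfloor,\qquad w=2\sqrt{NB},\qquad k_0=\lceil1/B\rceil.
\]
Then $\osc\phi=B$, $|\phi|\le B$, $|\phi'|\le B$, $|\phi''|\le2B$ and $|\phi'''|\le CB$. Also $nB\le w^2\le2nB\le n$ and $k_0\le2/B$.

Fix a frequency $\omega\in[1,n^2]$. For $k_0\le k\le2k_0$, let $D_k$ consist of $N$ records $(1/w,1)$, then $k$ records $(\omega,1)$, then $n-N-k$ records $(0,1)$. Consecutive datasets are neighbors, and $1\le kB\le4$. Up to an additive constant,
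\[
\psi_{D_k}(\theta)=U(\theta)+k\phi(\omega\theta),\qquad U(\theta)=N\phi(\theta/w).
\]
The function $U$ has period $2\pi w$ and satisfies
\begin{equation}\label{eq:U}
\osc U=w^2/4,\qquad|U'|\le w/4,\qquad|U''|\le1/2,\qquad|U'''|\le C.
\end{equation}
Without the ripples, the drift would be $a(\theta)=-\theta+U'(\theta)$. We follow the chain near a point $\theta_*$ where this drift has size of order $v$, in two settings:
\[
\text{(I)}\quad\theta_*=0,\ v=w;\qquad\qquad\text{(II)}\quad\theta_*=v,\ w\le v\le n.
\]
In both we take $\omega=v^2$. Setting (I) describes a typical run. Setting (II) describes a run that starts in the tail of the prior, and it is needed only for very small $\delta$.

In both settings, $a$ has constant sign on $J=[\theta_*-v/32,\theta_*+v/32]$, and
\begin{equation}\label{eq:drift}
v/16\le|a|\le2v\quad\text{on }J.
\end{equation}
In (II) this follows from \eqref{eq:U}. In (I) we also use that $U'(ws)=\frac w4\cos s/(1+e^{B\sin s})\ge0.12w$ for $|s|\le1/32$. Let $\gamma$ solve $\gamma'=a(\gamma)$ with $\gamma(0)=\theta_*$. By \eqref{eq:drift}, $|\gamma(t)-\theta_*|\le v/128$ for $0\le t\le2^{-8}$.

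Write $\langle\cdot\rangle$ for the average over a period, and set $\rho_k=\langle e^{k\phi}\rangle\langle e^{-k\phi}\rangle\ge1$. The next lemma says that SGLD follows $\gamma$, slowed down by the factor $\rho_k$.

\begin{lemma}\label{lem:slow}
There are universal constants $C_0\ge1$ and $0<c_0\le1/(256C_0)$ such that the following holds in both settings. Let $1\le r\le c_0v$. Run SGLD or cyclic SGLD on $D_k$ from a point within $2r$ of $\theta_*$, with step sizes at most $n^{-4}\omega^{-5}$. If $t_T\le2^{-8}$, then
\[
\Pr\big(|\theta_T-\gamma(t_T/\rho_k)|>C_0r\big)\le5e^{-r^2}.
\]
The same bound holds for the diffusion started at such a point, at any time $t\le2^{-8}$.
\end{lemma}

Each additional high-frequency record shifts this trajectory by an amount of order $vB$.

\begin{lemma}\label{lem:gap}
In both settings, for $t\in[2^{-9},2^{-8}]$, the points $\gamma_k=\gamma(t/\rho_k)$ are monotone in $k$. For a universal $c_1\in(0,1)$ and all $k_0\le k<2k_0$,
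\[
c_1vB\le|\gamma_{k+1}-\gamma_k|\le vB.
\]
\end{lemma}

Let $\mathsf P_k$ denote the law of $\theta_T$ on $D_k$ when $\theta_0\sim\nu$. The two lemmas give a test between datasets at distance $m$.

\begin{lemma}\label{lem:sep}
Consider SGLD or cyclic SGLD in setting (I), with step sizes at most $n^{-9}$ and $t_T\in[2^{-9},2^{-8}]$. For every integer $1\le m\le k_0$ there is a half-line $S$ with
\[
\mathsf P_{k_0}(S)\ge1-q_m,\qquad\mathsf P_{k_0+m}(S)\le q_m,\qquad q_m=7e^{-c_2m^2nB^3},
\]
where $c_2>0$ is universal.
\end{lemma}

The case $m=1$ yields Theorem \ref{thm:lower}(a). Larger values of $m$, combined with group privacy, give the dependence on $\delta$.

\subsection{Stochastic Gradient Langevin Dynamics Privacy: Upper Bound}
The lower bound turns one record into a small change of speed. The first step of the upper bound limits the effect of such a change. Let $C_b^\infty$ be the class of bounded smooth functions whose derivatives of all orders are bounded.

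\begin{lemma}\label{lem:time}
Let $\psi,u,f\in C_b^\infty$ with $u>0$, $\osc\ln u\le\Lambda$, $\int u\,d\pi\le1$ and $0\le f\le1$. Put $F=\int uP_tf\,d\pi$. Then
\[
t\,\Big|\int u\,\cL P_tf\,d\pi\Big|\le\int_0^t\!\!\int|\nabla P_\tau u|\,|\nabla P_{t-\tau}f|\,d\pi\,d\tau\le F\sqrt{\Lambda\ln(1/F)},
\]
where the right side is read as $0$ if $F=0$.
\end{lemma}

We then reduce an arbitrary bounded perturbation of $\psi$ to this estimate. Integration by parts in space removes the gradient of the perturbation. A second integration by parts, in time, removes the singularities that this creates at the two ends of the run.

\begin{proposition}\label{prop:stab}
Let $\psi_0,\psi_1:\R^d\to\R$ have bounded Lipschitz gradients, with $\osc\psi_i\le\Lambda$ and $\sup|\psi_1-\psi_0|\le\epsilon$. Let $Q_0,Q_1$ be the laws of the corresponding diffusions \eqref{eq:ld} at a time $t\ge0$. For every set $S$ of positive Lebesgue measure,
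\[
\left|\sqrt{\ln\frac{2}{Q_0(S)}}-\sqrt{\ln\frac{2}{Q_1(S)}}\right|\le3\epsilon\sqrt{1+\Lambda}.
\]
\end{proposition}

By Lemma \ref{lem:post}, the proposition applies to neighboring datasets with $\Lambda=2n\epsilon$. A routine comparison of SGLD with the diffusion, uniform in time (Claim \ref{cl:disc}), completes the proof of Theorem \ref{thm:upper}.

\appendices
\section{SGLD and Posterior Privacy}

\subsection{Theorem \ref{thm:lower} Proof}
\begin{proof}
We use the model \eqref{eq:model}, whose posterior is $(\epsilon,0)$-DP by Lemma \ref{lem:post}. Put $\mu=\sqrt{nB^3}$.

\emph{Part (a).} Apply Lemma \ref{lem:sep} with $m=1$, and let $\epsilon'=c_2\mu^2/4$. For large $\mu$ we have $2q_1e^{2\epsilon'}<1$, and hence $1-q_1>e^{\epsilon'}q_1+1-e^{-\epsilon'}$. So $\theta_T$ is not $(\epsilon',1-e^{-\epsilon'})$-DP.

\emph{Part (b).} Put $\lambda=\ln(1/\delta)$, so that $R\le8\min\{nB,\mu^2+\mu\sqrt\lambda\}$. By the choice of constants in the theorem, we may assume that $\lambda$ and $nB$ exceed any given universal constant, and that $k_0\delta\le\sqrt\delta$. Suppose that $\theta_T$ is $(\epsilon',\delta)$-DP. It suffices to show that $\epsilon'\ge cR$. By \eqref{eq:group},
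\begin{equation}\label{eq:group2}
\mathsf P_k(S)\le e^{m\epsilon'}\big(\mathsf P_{k'}(S)+e^{-\lambda/2}\big)\qquad\text{whenever }|k-k'|\le m\le k_0.
\end{equation}

\emph{Step 1: typical runs.} Let $\lambda'=\min\{\lambda,nB\}$ and $m=\lceil\sqrt{\lambda'}/\mu\rceil$. Then $1\le m\le k_0$, and Lemma \ref{lem:sep} applies with $q_m\le7e^{-c_2\lambda'}\le1/4$.

If $m=1$, then $\mu^2\ge\lambda'$. The definition of DP gives $1/2\le e^{\epsilon'}q_1$, so $\epsilon'\ge c\mu^2$. If $m\ge2$, then $\mu^2<\lambda'$ and $m\le2\sqrt{\lambda'}/\mu$. Now \eqref{eq:group2} gives $m\epsilon'\ge c\lambda'$, so $\epsilon'\ge c\mu\sqrt{\lambda'}$. In both cases,
\[
\epsilon'\ge c\big(\mu^2+\mu\sqrt{\lambda'}\big).
\]
Let $C_1\ge2$ be a universal constant, fixed in Step 2. If $\lambda\le C_1nB$ or $B\ge1/C_1$, the last display gives $\epsilon'\ge cR$. This covers all $\delta\ge e^{-n\epsilon}$, with $\eta_*=n^{-9}$.

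\emph{Step 2: runs from the tail.} Assume that $\lambda>C_1nB$ and $B<1/C_1$. Take
\[
v=\min\Big\{\frac{\sqrt\lambda}{2},\ \frac{c_0w}{2B}\Big\},\qquad m=\Big\lceil\frac{7w}{c_1vB}\Big\rceil.
\]
We have $v/w\ge\min\{\sqrt{C_1/8},\,c_0C_1/2\}$, and we fix $C_1$ so that this is at least $7/c_1$. Also $v^2\le2n/B\le n^2$. Thus setting (II) applies, $m\le k_0$, and $m\le Cw/(vB)$.

Let $t=t_T$. By Lemma \ref{lem:gap}, the points $\gamma_{k_0},\dots,\gamma_{k_0+m}$ span a length of at least $7w>2\pi w$, with gaps of at most $c_0w/2$. So one of them, $\gamma_k$, lies within $c_0w/2$ of a minimizer of $U$, and another, $\gamma_{k'}$, lies within $c_0w/2$ of a maximizer. Subtract a constant from $U$ so that $\min U=0$, and start the diffusion at any point of $S=[v,v+1]$.

On $D_k$, apply Lemma \ref{lem:slow} with $r=2$. Since $w$ is large, $X_t$ lies within $c_0w$ of a minimizer with probability at least $1/2$. There $U\le c_0^2w^2/4$ by \eqref{eq:U}. Hence $\E e^{-U(X_t)}\ge\frac12e^{-c_0^2w^2/4}$.

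On $D_{k'}$, apply the lemma with $r=c_0w$. Except with probability $5e^{-c_0^2w^2}$, the point $X_t$ lies within $w/4$ of a maximizer. There $U\ge3w^2/16\ge c_0^2w^2$. Hence $\E e^{-U(X_t)}\le6e^{-c_0^2w^2}$.

Let $Q_k,Q_{k'}$ be the laws of $X_t$ on these two datasets when $X_0\sim\nu$, and let $I=\int_Se^U\,d\nu$. The ripple term in $\psi$ is at most $4$ in absolute value, so \eqref{eq:density} gives
\[
Q_k(S)\ge\tfrac12e^{-8}e^{-c_0^2w^2/4}I,\qquad Q_{k'}(S)\le6e^{8}e^{-c_0^2w^2}I.
\]
For large $v$ we have $I\ge\nu(S)\ge e^{-v^2}$, and so $e^{-\lambda/2}\le e^{-2v^2}\le e^{-w^2}I$. By Claim \ref{cl:disc}, choose $\eta_*$ so that SGLD is within $e^{-2v^2}$ of the diffusion in total variation. Dividing \eqref{eq:group2} by $I$ yields
\[
\tfrac12e^{-8}e^{-c_0^2w^2/4}-e^{-w^2}\le e^{m\epsilon'}\big(6e^8e^{-c_0^2w^2}+2e^{-w^2}\big).
\]
Thus $m\epsilon'\ge cw^2$, which gives $\epsilon'\ge cwvB\ge c\min\{\mu\sqrt\lambda,nB\}$. Since $\lambda>nB\ge\mu^2$, this is at least $cR$.
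\end{proof}

\subsection{Theorem \ref{thm:upper} Proof}
\begin{proof}
Let $\psi_0,\psi_1$ be the log-likelihoods of two neighboring datasets, and let $Q_0,Q_1$ be the corresponding laws of $X_t$. By Lemma \ref{lem:post}, $\osc\psi_i\le\Lambda=2n\epsilon$. After adding a constant to $\psi_1$, which does not affect the dynamics, we also have $|\psi_1-\psi_0|\le\epsilon$.

The first bound is the argument of \cite{HWVSS}. By \eqref{eq:density},
\[
\frac{dQ_0}{dQ_1}\le e^{\epsilon}\,e^{\sup\psi_1-\inf\psi_0}\le e^{\Lambda+2\epsilon}=e^{2(n+1)\epsilon}.
\]
For the second bound, it suffices to consider sets with $Q_0(S)>\delta/2$. For these, Proposition \ref{prop:stab} gives
\[
\ln\frac{2}{Q_1(S)}\le\left(\sqrt{\ln\frac{2}{Q_0(S)}}+\sigma\right)^2\le\ln\frac{2}{Q_0(S)}+2\sigma\sqrt{\ln\frac4\delta}+\sigma^2.
\]
So $X_t$ is $(\bar\epsilon,\delta/2)$-DP. Finally, apply Claim \ref{cl:disc} with $\kappa=\delta/(2+2e^{\bar\epsilon})$. Replacing $X_{t_T}$ by $\theta_T$ increases the second privacy parameter by at most $(1+e^{\bar\epsilon})\kappa=\delta/2$.
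\end{proof}

\subsection{Posterior Sampling Privacy}
\begin{proof}[Proof of Lemma \ref{lem:post}]
If $\hat D$ is obtained from $D$ by replacing $z$ with $z'$, then $\ln(d\pi_D/d\pi_{\hat D})$ equals $\ell_z-\ell_{z'}$ plus a constant. This function is continuous, and it vanishes somewhere because both measures have mass one. If its oscillation is at most $2B$, then so is its absolute value. This proves the first statement.

Conversely, $(\epsilon,0)$-DP bounds its absolute value by $\epsilon$ almost everywhere, and hence everywhere. So $\osc(\ell_z-\ell_{z'})\le2\epsilon$. Now fix $z=(x,y)$ and $\theta,\theta'$. Since $p(\cdot|x,\theta)$ and $p(\cdot|x,\theta')$ both integrate to one, some $z'=(x,y')$ satisfies $\ell_{z'}(\theta)\le\ell_{z'}(\theta')$. Therefore
\[
\ell_z(\theta)-\ell_z(\theta')\le\ell_{z'}(\theta)-\ell_{z'}(\theta')+2\epsilon\le2\epsilon.\qedhere
\]
\end{proof}

\subsection{Lower Bound: Detailed Analysis}
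\begin{proof}[Proof of Lemma \ref{lem:slow}]
We construct a function $G$ that increases at rate close to one along the chain, and then recover the position of the chain from the value of $G$. Since $v\ge1/c_0$, we may assume that $v$ is large.

\emph{Step 1: the function $G$.} Let $J'=[\theta_*-v/64,\theta_*+v/64]$. Choose a smooth map $q:\R\to J$ that is the identity on $J'$ and has $|q'|,|q''|\le C$. Put $\beta=1/(a\circ q)$. By \eqref{eq:U} and \eqref{eq:drift}, $\beta$ has constant sign, $1/(2v)\le|\beta|\le16/v$, and $|\beta'|,|\beta''|\le C/v^2$.

Let $A=\langle e^{k\phi}\rangle$ and $\chi(s)=\int_0^s(e^{k\phi}-A)$. The function $\chi$ is periodic, and $|\chi|\le C$ because $kB\le4$. Define
\[
g(\theta)=e^{-k\phi(\omega\theta)}\Big(A\beta(\theta)+\frac{\chi(\omega\theta)}{\omega}\Big),\qquad G(\theta)=\int_{\theta_*}^\theta g.
\]
Since $\omega=v^2$ and $v$ is large, $g$ has constant sign, and on all of $\R$,
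\begin{equation}\label{eq:g}
c/v\le|g|\le C/v,\qquad|g'|\le C\omega,\qquad|g''|\le C\omega^2.
\end{equation}
On $J'$ we have $a\beta=1$, and so
\begin{equation}\label{eq:LG}
\cL G=g'+\big(a+k\omega\phi'(\omega\theta)\big)g=1+e^{-k\phi(\omega\theta)}\Big(A\beta'+\frac{a\,\chi(\omega\theta)}{\omega}\Big)=1+O(1/v).
\end{equation}
Next, $g-\rho_k\beta=A\beta\,\big(e^{-k\phi(\omega\theta)}-\langle e^{-k\phi}\rangle\big)+O(1/\omega)$. The bracket has a primitive bounded by $C/\omega$. Integrating by parts gives $G(\theta)=\rho_k\int_{\theta_*}^\theta\beta+O(1/v)$ on $J'$. Since $\int_{\theta_*}^{\gamma(s)}\beta=s$ for $0\le s\le2^{-8}$, we obtain
\begin{equation}\label{eq:Ggamma}
G(\gamma(t/\rho_k))=t+O(1/v)\qquad(0\le t\le2^{-8}).
\end{equation}

\emph{Step 2: one SGLD step.} Put $h_j=\eta_j/2$, and note that $\sqrt{h_j}\le1/(n^2\omega^2v)$. Let $\zeta_j(\theta)$ be the batch estimate of $\psi_{D_k}'(\theta)$ at step $j$ minus its true value. Then $|\zeta_j|\le n\omega$ and $|\zeta_j'|\le2n\omega^2$.

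Let $M_j$ be $G(\theta_{j+1})$ minus its conditional mean given the past and the batch $I_j$. Under this conditioning, $G(\theta_{j+1})$ is a $(C\sqrt{h_j}/v)$-Lipschitz function of $\xi_j$. By Gaussian concentration, $M_j$ is conditionally sub-Gaussian with variance proxy $Ch_j/v^2$.

If $\theta_j\in J'$, the drift in \eqref{eq:sgld} is at most $Cn\omega$ in absolute value. A second-order Taylor expansion, with \eqref{eq:g} bounding the remainder, gives
\begin{equation}\label{eq:step}
G(\theta_{j+1})-G(\theta_j)=h_j\cL G(\theta_j)+M_j+h_j(g\zeta_j)(\theta_j)+O\big(n\omega^2h_j^{3/2}\big).
\end{equation}
The error bound is deterministic. Since $\sum_{j<T}h_j\le1$, the errors sum to $O(1/v)$.

\emph{Step 3: summing the steps.} The terms $h_j(g\zeta_j)(\theta_j)$ are martingale differences bounded by $C\sqrt{h_j}/v$. By the maximal Azuma--Hoeffding inequality, with probability at least $1-4e^{-r^2}$, all partial sums up to $T$ of these terms and of the $M_j$ are at most $Cr/v$ in absolute value. We work on this event.

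We have $\theta_0\in J'$ and $|G(\theta_0)|\le Cr/v$. Suppose that $j\le T$ and $\theta_0,\dots,\theta_{j-1}\in J'$. Then \eqref{eq:LG} and \eqref{eq:step} give $|G(\theta_j)-t_j|\le Cr/v$. By \eqref{eq:Ggamma} and the lower bound on $|g|$,
\[
|\theta_j-\gamma(t_j/\rho_k)|\le C_0r
\]
for a universal $C_0\ge1$. Taking $c_0\le1/(256C_0)$ makes this at most $v/256$, so $\theta_j$ lies in the interior of $J'$. Induction on $j$ proves the lemma for SGLD.

\emph{Step 4: cyclic SGLD.} Condition on the order of the records, and write $h_j=h$. Only the bound on the partial sums of $h(g\zeta_j)(\theta_j)$ changes. For fixed $\theta$, the values $\zeta_j(\theta)$ sum to zero over each epoch. Each function $g\zeta_j$ is bounded by $Cn\omega$ and is $Cn\omega^2$-Lipschitz. Comparing each iterate with the first iterate of its epoch gives
\[
\Big|\sum_{i<j}h(g\zeta_i)(\theta_i)\Big|\le Chn^2\omega^2\Big(1+\sum_{i<j}|\theta_{i+1}-\theta_i|\Big).
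\]
Let $T'=\lfloor1/h\rfloor\ge T$. Except with probability $e^{-T'/2}\le e^{-r^2}$, we have $\sum_{i<T'}|\xi_i|\le2T'$. In that case, as long as $\theta_0,\dots,\theta_{j-1}\in J'$, the last bracket is at most $Cn\omega+Ch^{-1/2}\le Ch^{-1/2}$. The partial sum is then at most $Cn^2\omega^2\sqrt h\le C/v$, and the induction goes through.

\emph{Step 5: the diffusion.} By It\^o's formula, $G(X_t)-G(X_0)-\int_0^t\cL G(X_s)\,ds$ is a continuous martingale with quadratic variation at most $Ct/v^2$. With probability at least $1-2e^{-r^2}$, its absolute value stays below $Cr/v$ up to time $2^{-8}$. The estimate of Step 3 then holds up to the first exit from $J'$, and it shows that no exit occurs by time $2^{-8}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gap}]
Let $Z,Z'$ be independent and uniform on $[0,2\pi]$, and put $Y=\phi(Z)-\phi(Z')$. Then $|Y|\le B$ and $\rho_k=\E e^{kY}=\E\cosh(kY)$. It follows that $1\le\rho_k\le e^4$ and $\rho_{k+1}\le e^B\rho_k$.

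As a function of $\sin s$, the value $\phi(s)$ has derivative at least $B/4$. So $\E Y^2\ge\frac{B^2}{16}\E(\sin Z-\sin Z')^2=B^2/16$. By convexity, $\cosh((k+1)y)-\cosh(ky)\ge|y|\sinh(k|y|)\ge ky^2$. Hence $\rho_{k+1}-\rho_k\ge kB^2/16\ge B/16$, and
\[
\frac{e^{-8}B}{16}\le\frac1{\rho_k}-\frac1{\rho_{k+1}}\le B.
\]
Multiplying by $t$ and using the bounds \eqref{eq:drift} on $|\gamma'|$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sep}]
Here $\omega=w^2\le n$, so the steps are small enough for Lemma \ref{lem:slow}. Let $c_2=\min\{c_0/2,\,c_1/(3C_0)\}^2$ and $r=\sqrt{c_2}\,mBw$. Then $r\le c_0w$ and $7e^{-r^2}\le q_m$. If $r<1$, then $q_m>1$ and there is nothing to prove.

Otherwise, $\Pr(|\theta_0|>2r)\le2e^{-r^2}$. By Lemma \ref{lem:slow}, on each $D_k$ the iterate lies within $C_0r$ of $\gamma_k$, except with probability $7e^{-r^2}$. By Lemma \ref{lem:gap}, $|\gamma_{k_0}-\gamma_{k_0+m}|\ge3C_0r$. Take $S$ to be the half-line that starts at the midpoint of these two points and contains $\gamma_{k_0}$.
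\end{proof}

\subsection{Upper Bound: Detailed Analysis}
If $\psi\in C_b^\infty$, all derivatives of the drift in \eqref{eq:ld} are bounded. So $P_t$ preserves $C_b^\infty$, with bounds that are locally uniform in $t$. Since $\pi$ has Gaussian tails, this justifies the differentiations and integrations by parts below.

\begin{proof}[Proof of Lemma \ref{lem:time}]
Replacing $f$ by $(1-\kappa)f+\kappa$ and letting $\kappa\downarrow0$, we may assume that $\inf f>0$. Put $u_\tau=P_\tau u$ and $f_\tau=P_{t-\tau}f$. For every $\tau\in[0,t]$, symmetry gives
\[
\int u_\tau f_\tau\,d\pi=F,\qquad\int u\,\cL P_tf\,d\pi=-\int\nabla u_\tau\cdot\nabla f_\tau\,d\pi.
\]
Integrating the second identity over $\tau$ proves the first inequality.

From $\cL(u\ln u)=(1+\ln u)\cL u+|\nabla u|^2/u$ and symmetry, we get
\[
\frac{d}{d\tau}\int f_\tau u_\tau\ln u_\tau\,d\pi=-\int f_\tau\frac{|\nabla u_\tau|^2}{u_\tau}d\pi,\qquad
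\frac{d}{d\tau}\int u_\tau f_\tau\ln f_\tau\,d\pi=\int u_\tau\frac{|\nabla f_\tau|^2}{f_\tau}d\pi.
\]
Since $u_t\ge\inf u$, the first identity gives
\[
\int_0^t\!\!\int f_\tau\frac{|\nabla u_\tau|^2}{u_\tau}\,d\pi\,d\tau\le F\sup\ln u-F\inf\ln u\le\Lambda F.
\]
For the second, we have $f\ln f\le0$. Jensen's inequality gives $\int uf_0\ln f_0\,d\pi\ge F\ln\big(F/\int u\,d\pi\big)\ge F\ln F$. Hence
\[
\int_0^t\!\!\int u_\tau\frac{|\nabla f_\tau|^2}{f_\tau}\,d\pi\,d\tau\le F\ln(1/F).
\]
The Cauchy--Schwarz inequality now proves the second inequality of the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stab}]
Assume that $t,\epsilon>0$, since otherwise $Q_0=Q_1$. Mollifying $\psi_0$ and $\psi_1$ preserves the hypotheses. The mollified gradients converge uniformly, so by Girsanov's theorem the laws at time $t$ converge in total variation. We may therefore assume that $\psi_0,\psi_1\in C_b^\infty$.

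Put $V=\psi_1-\psi_0$ and $\psi_s=\psi_0+sV$. Then $\osc\psi_s\le\Lambda$ for $s\in[0,1]$. Let $P^s$ be the corresponding semigroup. Fix $f\in C_b^\infty$ with $0<\inf f$ and $f\le1$, and set $F(s)=\int P_t^sf\,d\nu$. We will show that
\begin{equation}\label{eq:ode}
|F'|\le6\epsilon\sqrt{1+\Lambda}\;F\sqrt{\ln(2/F)}.
\end{equation}
This says that $\sqrt{\ln(2/F(s))}$ is $3\epsilon\sqrt{1+\Lambda}$-Lipschitz in $s$. Approximating $\mathbf 1_S$ by such functions $f$ in $L^1(Q_0+Q_1)$ then proves the proposition.

\emph{Step 1: the derivative.} Duhamel's formula reads
\[
P_t^{s'}f-P_t^sf=(s'-s)\int_0^tP_\tau^{s'}\big(\nabla V\cdot\nabla P_{t-\tau}^sf\big)d\tau.
\]
Fix $s$ and drop it from the notation. Put $u=d\nu/d\pi$, $u_\tau=P_\tau u$ and $f_\tau=P_{t-\tau}f$. Then $\int u_\tau\,d\pi=1$ and $\osc\ln u_\tau\le\Lambda$. The laws of the diffusion are continuous in $s'$, again by Girsanov's theorem. Letting $s'\to s$ and integrating by parts gives
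\begin{equation}\label{eq:Fprime}
F'=\int_0^t\!\!\int u_\tau\nabla V\cdot\nabla f_\tau\,d\pi\,d\tau=-\int_0^t\!\!\int V\,\nabla u_\tau\cdot\nabla f_\tau\,d\pi\,d\tau-\int_0^tK_2(\tau)\,d\tau,
\end{equation}
where we define
\[
K_0(\tau)=\int Vu_\tau f_\tau\,d\pi,\qquad K_1(\tau)=\int Vf_\tau\,\cL u_\tau\,d\pi,\qquad K_2(\tau)=\int Vu_\tau\,\cL f_\tau\,d\pi.
\]
By Lemma \ref{lem:time}, the first term on the right of \eqref{eq:Fprime} is at most $\epsilon F\sqrt{\Lambda\ln(1/F)}$ in absolute value.

\emph{Step 2: bounds on $K_1$ and $K_2$.} If $F^\pm\ge0$ and $F^++F^-=F$, then Cauchy--Schwarz and the concavity of $x\ln(1/x)$ give
\begin{equation}\label{eq:split}
\sum_\pm F^\pm\sqrt{\ln(1/F^\pm)}\le F\sqrt{\ln(2/F)}.
\end{equation}
Let $f^\pm=f_\tau(1\pm V/\epsilon)/2$. These functions take values in $[0,1]$, their sum is $f_\tau$, and $Vf_\tau=\epsilon(f^+-f^-)$. Apply Lemma \ref{lem:time} to $u$ and $f^\pm$ at time $\tau$. With \eqref{eq:split}, this gives
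\[
\tau|K_1(\tau)|\le\epsilon F\sqrt{\Lambda\ln(2/F)}.
\]
Let $u^\pm=u_\tau(2\pm V/\epsilon)/4$. Their sum is $u_\tau$, they satisfy $\osc\ln u^\pm\le\Lambda+\ln3$, and $Vu_\tau=2\epsilon(u^+-u^-)$. Apply Lemma \ref{lem:time} to $u^\pm$ and $f$ at time $t-\tau$. With \eqref{eq:split}, this gives
\[
(t-\tau)|K_2(\tau)|\le2\epsilon F\sqrt{(\Lambda+\ln3)\ln(2/F)}.
\]

\emph{Step 3: integration by parts in time.} We have $K_0'=K_1-K_2$, so $tK_2=(t-\tau)K_2+\tau K_1-\tau K_0'$. Therefore
\[
\int_0^tK_2\,d\tau=\frac1t\int_0^t\big((t-\tau)K_2+\tau K_1+K_0\big)d\tau-K_0(t).
\]
Since $|K_0|\le\epsilon F$, Steps 1 and 2 yield
\[
|F'|\le\epsilon F\Big(2+\big(2\sqrt\Lambda+2\sqrt{\Lambda+\ln3}\big)\sqrt{\ln(2/F)}\Big).
\]
Finally, $2\le2.5\sqrt{\ln(2/F)}$, $\ 2.5+2\sqrt\Lambda\le3.3\sqrt{1+\Lambda}$, and $2\sqrt{\Lambda+\ln3}\le2.1\sqrt{1+\Lambda}$. This proves \eqref{eq:ode}.
\end{proof}

\section{Auxiliary Claims}
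The following comparison uses standard tools, including the Girsanov argument of \cite{Dal}.

\begin{claim}\label{cl:disc}
Fix $n$ and a regular model with $\osc\psi_D\le\Lambda<\infty$ for all $D$. For every $\kappa>0$ there is $\eta_*>0$ such that, for all datasets, all batch sizes, all schedules with steps at most $\eta_*$, and all $T$, the laws of $\theta_T$ and $X_{t_T}$ are within $\kappa$ in total variation.
\end{claim}

\begin{proof}
Choose $M$ that bounds the norm and the Lipschitz constant of $n\nabla\ell_z$ for all $z$. Put $h_j=\eta_j/2$ and assume that $h_j\le1$.

\emph{Moments.} By convexity of the squared norm, $\E|\theta_{j+1}|^2\le(1-h_j)\E|\theta_j|^2+h_j(M^2+2d)$. So the bound $\E|\theta_j|^2\le M^2+2d$, which holds for $\nu$, is preserved. Call a law with this second moment bound admissible.

\emph{Bounded horizons.} Start from any admissible law, and run for time at most $H$. First compare SGLD with the chain that uses full gradients. Let $\alpha$ be $\sqrt{h_j/2}$ times the error of the batch gradient at a given point, and let $\alpha'$ be an independent copy. The $\chi^2$ divergence of the SGLD transition from the full-gradient transition equals $\E e^{\alpha\cdot\alpha'}-1$. The variable $\alpha\cdot\alpha'$ has mean zero and absolute value at most $2h_jM^2$. By $\KL\le\ln(1+\chi^2)$ and Hoeffding's lemma, the KL divergence of one step is at most $2h_j^2M^4$. By the chain rule, the total is at most $\eta_*HM^4$.

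Next let $Y$ be the continuous interpolation of the full-gradient chain, with the drift frozen on each step. By Girsanov's theorem, its KL divergence from the diffusion is at most
\[
\frac{(1+M)^2}{4}\sum_j\int_{t_j}^{t_{j+1}}\E|Y_\tau-Y_{t_j}|^2\,d\tau\le C(1+M)^2(M^2+d)H\eta_*.
\]
By Pinsker's inequality, the total variation distance between SGLD and the diffusion on this horizon tends to zero with $\eta_*$. The convergence is uniform over datasets, batch sizes and admissible initial laws.

\emph{Mixing.} Start the diffusion at a point $\theta$. By Girsanov's theorem, its law at time $1$ has KL divergence at most $M^2/4$ from $\mathcal N(e^{-1}\theta,(1-e^{-2})I_d)$. This Gaussian has density at most $e^{d+|\theta|^2/2}$ with respect to $\nu$, and $d\nu/d\pi_D\le e^\Lambda$. By convexity of KL, from any admissible law,
\[
\KL(\mathrm{Law}(X_1)\,\|\,\pi_D)\le M^2+2d+\Lambda.
\]
By the Gaussian log-Sobolev inequality and the Holley--Stroock perturbation principle \cite[Ch.~5]{BGL}, running for a further time $s$ multiplies the KL divergence from $\pi_D$ by at most $\exp(-2e^{-\Lambda}s)$. Hence there is $H_0$, independent of $D$, such that from any admissible law the diffusion is within $\kappa/3$ of $\pi_D$ at all times $t\ge H_0$.

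\emph{Conclusion.} Choose $\eta_*$ so that the error on the horizon $H_0+1$ is at most $\kappa/3$. This settles the case $t_T\le H_0+1$. Otherwise, choose $j$ with $t_T-t_j\in[H_0,H_0+1]$, and restart the diffusion from the admissible law of $\theta_j$. The law of $\theta_T$ is then within $2\kappa/3$ of $\pi_D$, and the law of $X_{t_T}$ is within $\kappa/3$ of $\pi_D$.
\end{proof}

\end{document}
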